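# The exact order of market impact losses for concave utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*— A quadratic penalty of size $\lambda$ on the trading rate is expected to cost a Merton investor an amount of order $\sqrt\lambda$. We determine how far this law extends in the one-asset model of Lim and Wimonkittiwat. We prove matching upper and lower bounds on the loss for every concave utility $\Phi$ whose risk tolerance is polynomially bounded at extreme values of marginal utility. We assume that initial wealth is in the range where marginal utility is positive and finite, that the initial holding has the sign of the Merton holding, and that the Merton strategy is not buy-and-hold. The order is $\sqrt\lambda$ if and only if $|\Phi''|^{-1/2}$ is integrable wherever $\Phi'$ is bounded away from zero and infinity. It is never worse than $\lambda^{2/5}$, which is attained exactly when $\Phi$ has an affine piece of positive slope. Every intermediate exponent occurs. For instance, the utility $x-x^4$ gives $\sqrt\lambda\log(1/\lambda)$, and $x-x^6$ gives $\lambda^{11/24}$.**

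## I. Introduction

Lim and Wimonkittiwat [1] model market impact by adding a quadratic penalty on the dollar trading rate to the Merton problem [2]. For quadratic utility they expand the value function in $\sqrt\lambda$ and identify a liquidity time scale $(T-t)/\sqrt\lambda$. They close by suggesting that other utilities can be treated in a similar way. This paper shows when the order $\sqrt\lambda$ survives and what replaces it otherwise.

There are two main contributions, both under the assumptions of Theorem 3.1. The first is a lower bound on the loss of every strategy, given by an explicit sum over "liquidity cells" of the utility function. The second is a feedback strategy that attains this bound up to a constant factor. Neither result needs smoothness or strict concavity, and $\Phi$ may take the value $-\infty$. Together they give a necessary and sufficient condition for the $\sqrt\lambda$ law, and the sharp worst-case exponent $2/5$.

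The closest earlier work is that of Moreau, Muhle-Karbe and Soner [3]. They obtain the $\sqrt\lambda$ term, with its constant, for smooth strictly concave utilities in general Markovian markets under further regularity assumptions (see also [4], [5]). Tracking of an exogenous target is studied in [6], [7], [8]. In particular, Nutz and Voss [8] give two-sided bounds for a quadratic tracking error in terms of the time regularity of the target. Those bounds do not apply here, because the error is measured by $\Phi$ itself and may be infinite. Irregular payoffs are known to slow the convergence of hedging errors [9], and the exponent $2/5$ appears in bounds of Possamaï, Soner and Touzi [10] for super-hedging a digital option in a different liquidity model. We know of no earlier characterization of the order of the loss in terms of the utility.

Section II recalls the liquid problem, and Section III states the main result. Section IV constructs a state-dependent liquidity time. The lower and upper bounds are proved in Sections V and VI, and Section VII contains examples.

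Throughout, $\lambda$ is sufficiently small. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the utility, the market, the horizon and the initial position. They never depend on $\lambda$ or on the strategy.

## II. Portfolio Selection in a Liquid Market

### Asset dynamics

The interest rate is $r$. One risky asset follows a geometric Brownian motion with drift $\mu\ne r$ and volatility $\sigma$, in the augmented filtration of a $P$-Brownian motion $w$. Wealth $x(t)$ and the dollar holding $\pi(t)$ satisfy
$$dx=\{rx+(\mu-r)\pi\}\,dt+\sigma\pi\,dw .$$
Put $\theta=(\mu-r)/\sigma$. Changing the signs of both $w$ and $\sigma$ if necessary, we take $\theta>0$. Let $Q$ be the measure under which $B_t=w_t+\theta t$ is a Brownian motion, and put
$$\Lambda_t=e^{\theta B_t-\theta^2t/2}=\frac{dP}{dQ}\Big|_{\mathscr F_t},\qquad S_t=e^{\sigma B_t-\sigma^2t/2}.$$
Unless marked otherwise, $E$ and $\|\cdot\|_j$ refer to $Q$. In the variables $X_t=e^{r(T-t)}x(t)$ and $H_t=\sigma e^{r(T-t)}\pi(t)$, the wealth equation is $dX=H\,dB$.

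### Utility

Let $\Phi:\mathbb R\to[-\infty,\infty)$ be concave and upper semicontinuous. Suppose that, for each $y>0$, the maximizers of $\Phi(x)-yx$ form a nonempty bounded set, and let $x^*(y)$ be the smallest. Define a measure on $\mathbb R$ by
$$\nu(A)=\text{Leb}\{x:\ \Phi'(x)>0,\ \log\Phi'(x)\in A\}.$$
This is the Stieltjes measure of $u\mapsto-x^*(e^u)$. When $\Phi$ is smooth and $\Phi''<0$, its density at $\log\Phi'(x)$ is the risk tolerance $\Phi'(x)/|\Phi''(x)|$. Affine pieces of $\Phi$ with positive slope are atoms of $\nu$, and kinks are gaps in its support. We assume the following.

**(A1)** Outside a bounded interval $O$, the measure $\nu$ has a density bounded by $Ce^{C|u|}$.

**(A2)** $\inf x^*<X_0<\sup x^*$.

Enlarge $O$ so that $O=[-2^i,2^i)$ for an integer $i\ge0$ and $\nu(O)>0$. Let $\nu_0$ be the restriction of $\nu$ to $O$. It can be any nonzero finite measure there.

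### The Merton problem

We use the martingale method [11]. Put $y(k)=y_0e^{-\theta k+\theta^2T/2}$ and $f(k)=x^*(y(k))$. By (A2) we can choose $y_0>0$ so that $Ef(B_T)=X_0$.

The Stieltjes measure $m=df$ is the image of $\nu$ under the affine change of variable $u=\log y(k)$. Let $m_0$ be the image of $\nu_0$, and fix $N$ such that $m-m_0$ has a density $\lesssim\cosh Nk$. Write $m(k;z)=m([k-z,k+z])$.

With $\varphi_\tau$ the centered Gaussian density of variance $\tau$, set
$$f(\tau,\cdot)=\varphi_\tau*f,\qquad \Delta(\tau,\cdot)=\varphi_\tau*m>0,\qquad \Delta_t=\Delta(T-t,B_t).$$
The holding $H=\Delta_t$ produces the terminal wealth $X^*=f(B_T)$ and the value $V_M=E_P\Phi(X^*)$. It is *buy-and-hold* if $\Delta_t=\Delta_0S_t$ for all $t<T$. This can happen only if $m$ has a density proportional to $e^{\sigma k}$.

*Proposition 2.1:* The function
$$D(x,k)=\frac{\Phi(f(k))-\Phi(x)}{y(k)}+x-f(k)$$
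is nonnegative and convex in $x$. If $EX_T=X_0$, then
$$V_M-E_P\Phi(X_T)=y_0\,ED(X_T,B_T).\tag{1}$$
Moreover, with $z=|k-k'|$ and $|\gamma|\le\frac12$,
$$D(f(k'),k)\le\theta ze^{\theta z}\,m(k';z),\tag{2}$$
$$D(x,k)\ge\gamma\,(f(k)-x)-|\gamma|\,m(k;2|\gamma|/\theta).\tag{3}$$

*Proof:* Identity (1) follows from $\Lambda_Ty(B_T)=y_0$. The supporting lines of $\Phi$ at $f(k)$ and $f(k')$ give $D\ge0$ and
$$D(f(k'),k)\le\Big(1-\frac{y(k')}{y(k)}\Big)(f(k')-f(k)),\qquad D(x,k)\ge\Big(1-\frac{y(k')}{y(k)}\Big)(x-f(k')).$$
The first inequality implies (2). For (3), take $y(k')=(1+\gamma)y(k)$ in the second. ∎

## III. Illiquid Portfolio Selection

### Trading rate and liquidity costs

As in [1], the holding is steered by a progressively measurable rate $\rho$ with $E_P\int_0^T\rho^2dt<\infty$:
$$d\pi=(\rho+\mu\pi)\,dt+\sigma\pi\,dw,\qquad\pi(0)=\pi_0 .$$
The loss due to market impact is
$$L(\lambda)=V_M-\sup_\rho E_P\Big\{\Phi(x(T))-\frac\lambda2\int_0^T\rho^2dt\Big\}.$$
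With $\alpha=\sigma e^{r(T-t)}\rho$ we have $dH=\alpha\,dt+\sigma H\,dB$, or equivalently $d(H/S)=(\alpha/S)\,dt$. The Hölder and Burkholder–Davis–Gundy (BDG) inequalities give
$$\|\sup|H|\|_{3/2}+\|\sup|X|\|_{3/2}\lesssim1+\Big(E\int_0^T\Lambda\alpha^2dt\Big)^{1/2}.\tag{4}$$
Thus $X$ is a $Q$-martingale, and (1) yields
$$L(\lambda)\asymp\inf_\alpha\Big\{ED(X_T,B_T)+\lambda E\int_0^T\Lambda\alpha^2dt\Big\}.\tag{5}$$

### Liquidity cells

A *liquidity cell* is a maximal half-open dyadic interval $I$ such that $\lambda\nu_0(I)\ge|I|^5$. This is a stopping rule of Calderón–Zygmund type [12]. The cells are disjoint, have length $\lesssim\lambda^{1/5}$, and satisfy
$$|I|^5\le\lambda\nu_0(I)<32|I|^5.\tag{6}$$
They carry all of $\nu_0$. Indeed, for every $j$ the rest of $O$ is covered by at most $C2^j$ dyadic intervals, each of mass less than $2^{-5j}/\lambda$. Define
$$J(\lambda)=\sum_{\text{cells }I}\nu_0(I)\,|I|^2 .$$

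***Theorem 3.1:*** *Assume (A1) and (A2).*

*(a) If the Merton strategy is not buy-and-hold, then $L(\lambda)\gtrsim J(\lambda)$ for every $\pi_0$.*

*(b) If $\pi_0(\mu-r)>0$, as is the case for the Merton holding, then $L(\lambda)\lesssim J(\lambda)$.*

We transport the cells to the $k$-line without changing their names, and put
$$\omega=\sum_I\frac{m_0(I)}{|I|}\mathbf 1_I,\qquad n=\|\omega\|_{L^{3/2}(\mathbb R)},\qquad\delta=\sqrt{\lambda n}.$$
The function $\omega$ has fixed mass and uniformly bounded support. Hence (6) gives
$$J\asymp\sqrt\lambda\,n^{3/2}=n\delta=\delta^3/\lambda,\qquad1\lesssim n\lesssim\sup\omega\lesssim\lambda^{-1/5}.\tag{7}$$

***Corollary 3.1:*** *Under the hypotheses of both parts of Theorem 3.1, $\sqrt\lambda\lesssim L(\lambda)\lesssim\lambda^{2/5}$, and the following hold.*

*(i) If $\Phi$ is affine with positive slope on some interval, then $L\asymp\lambda^{2/5}$. Otherwise $L=o(\lambda^{2/5})$.*

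*(ii) Let $\Phi''$ be the almost everywhere derivative of $\Phi'$, with $0^{-1/2}=\infty$. If*
$$\int_{\{c\le\Phi'\le1/c\}}|\Phi''(x)|^{-1/2}dx<\infty\quad\text{for every }c>0,\tag{8}$$
*then $L\asymp\sqrt\lambda$. Otherwise $L/\sqrt\lambda\to\infty$.*

*Proof:* The lower bound $\sqrt\lambda$ follows from (7). By (6), $J\asymp\lambda^{2/5}\sum_I\nu_0(I)^{7/5}$. The sum is bounded. It is bounded below if $\nu_0$ has an atom. Otherwise it tends to zero, because the cells shrink uniformly. This proves the upper bound and (i).

If $m_0$ has a density in $L^{3/2}$, then $n$ is bounded by Jensen's inequality. Conversely, $\omega\,dk$ converges weakly to $m_0$. So if $n$ is bounded along a sequence $\lambda\to0$, weak compactness gives $m_0$ a density in $L^{3/2}$.

It remains to identify this property with (8). Let $\nu'$ be the symmetric derivative of $\nu$. It equals $\infty$ almost everywhere for the singular part of $\nu$. Hence $\nu_0$ has a density in $L^{3/2}$ exactly when $\int(\nu')^{1/2}d\nu_0<\infty$. Since $\Phi'$ is monotone, $\nu'(\log\Phi'(x))=\Phi'(x)/|\Phi''(x)|$ for almost every $x$ with $0<\Phi'(x)<\infty$. The condition therefore says that $|\Phi''|^{-1/2}$ is integrable over $\{\log\Phi'\in O\}$. By (A1), this is equivalent to (8). ∎

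## IV. The Liquidity Time Scale

The function $\Delta$ has Gaussian tails and an unbounded logarithmic derivative $a=\partial_k\Delta/\Delta$. We compare it with a more regular majorant, and define
$$\bar\Delta(\tau,k)=\cosh Nk+\int\frac{\sqrt\tau}{\tau+(k-K)^2}\,m_0(dK),\qquad\chi=\frac{\lambda\bar\Delta}{\tau^2},\qquad b=\min\Big\{\bar\Delta,\frac{\tau^2}\lambda\Big\}.$$
The function $\chi$ decreases in $\tau$ and tends to infinity as $\tau\to0$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator. Put $\bar\omega(k)=\mathcal M\omega(k)+\cosh Nk$ and $\tau_0=T+\theta^{-2}$.

*Lemma 4.1:* For $0<\tau\le\tau_0$,
$$\Delta\lesssim\bar\Delta,\qquad\Delta a^4\lesssim\bar\Delta/\tau^2,\tag{9}$$
$$\sqrt\tau|\partial_k\bar\Delta|+\tau|\partial_k^2\bar\Delta|+\tau|\partial_\tau\bar\Delta|\lesssim\bar\Delta,\qquad\bar\Delta(\tau,k+z)\lesssim(1+z^2/\tau)e^{N|z|}\bar\Delta(\tau,k).\tag{10}$$
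For all $\tau>0$ and $z\ge0$,
$$b(\tau,k)\lesssim\bar\omega(k)\lesssim\lambda^{-1/5}\cosh Nk,\tag{11}$$
$$m(k;z)\lesssim e^{Nz}\big(z+(\lambda\bar\omega(k))^{1/4}\big)\,\bar\omega(k).\tag{12}$$

*Proof:* Jensen's inequality gives $\Delta a^4\le\tau^{-4}\int(k-K)^4\varphi_\tau(k-K)\,m(dK)$. Now (9) follows from the bound $(1+x^4/\tau^2)\varphi_\tau(x)\lesssim\sqrt\tau/(\tau+x^2)$ and the bound on the density of $m-m_0$. The estimates (10) hold for the kernel and for $\cosh Nk$ separately.

For (11), suppose first that every cell satisfies $|I|\le\max\{\sqrt\tau,\operatorname{dist}(k,I)\}$. Then the kernel varies by a bounded factor on each cell. We may therefore replace $m_0$ by $\omega\,dK$, and the integral is $\lesssim\mathcal M\omega(k)$. Otherwise some cell has $|I|>\sqrt\tau$ and lies within $2|I|$ of $k$. In that case
$$\mathcal M\omega(k)\gtrsim m_0(I)/|I|\gtrsim|I|^4/\lambda\ge\tau^2/\lambda .$$
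The second inequality in (11) follows from (7).

For (12), take $h=z+C(\lambda\bar\omega(k))^{1/4}$ with $C$ large. By (11), $b(h^2,k)<h^4/\lambda$, so $\bar\Delta(h^2,k)=b(h^2,k)\lesssim\bar\omega(k)$. Hence $m_0([k-h,k+h])\le2h\bar\Delta(h^2,k)\lesssim h\bar\omega(k)$. The measure $m-m_0$ contributes at most $Cze^{Nz}\cosh Nk$. ∎

For a $Q$-Brownian motion $\beta$ started at zero, define its *critical time* and *liquidity time* by
$$\varsigma=\inf\{t:\chi(T-t,\beta_t)\ge1\},\qquad\vartheta=T-\varsigma .$$
For small $\lambda$ we have $0<\varsigma<T$ and $\vartheta^2=\lambda\bar\Delta(\vartheta,\beta_\varsigma)$. The condition $\chi=1$ is the state-dependent counterpart of the condition $(T-t)/\sqrt\lambda\asymp1$ in [1].

*Lemma 4.2:* There is a functional $\xi$ of $\beta$, with $\|\xi\|_{3/2}\lesssim n$ and $\|\xi\|_j\lesssim\lambda^{-1/5}$ for each finite $j$, such that $\bar\omega(\beta_T)\le\xi$ and
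$$e^{(\theta+|\sigma|)|\beta_t|}\,b(\tau,\beta_t)\le\xi\qquad(t<T,\ \ T-t\le\tau\le\tau_0).\tag{13}$$
In particular, $\vartheta\le\sqrt{\lambda\xi}$ and $\|\sqrt{\lambda\xi}\|_3\lesssim\delta$.

*Proof:* Put $\xi'=Ce^{(\theta+|\sigma|)|\beta_T|}\bar\omega(\beta_T)$, and let $\xi$ be the supremum of the martingale of conditional expectations of $\xi'$ in the filtration of $\beta$.

The event $|\beta_T-\beta_t|\le\sqrt{T-t}$ has conditional probability at least $\frac12$. On this event, (10) and (11) bound the left side of (13) by $\xi'/2$ if $C$ is large. This proves (13).

The Gaussian density times any function $e^{c|k|}$ is bounded, and $\mathcal M$ is bounded on $L^{3/2}(\mathbb R)$ [12]. Hence $\|\xi'\|_{3/2}\lesssim n$. Also $\|\xi'\|_j\lesssim\lambda^{-1/5}$ by (11). Doob's inequality transfers both bounds to $\xi$. ∎

## V. The Lower Bound

We perturb the state price density, as is usual in duality for trading costs [13]. The perturbation is built from an exponential filter followed by a terminal bridge, a device also used in [8]. Here the filter has a random relaxation time and acts on the dual side.

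*Lemma 5.1:* Let $\varsigma$ be either the critical time of $B$ or a constant in $(0,T)$, and put $\vartheta=T-\varsigma$. Let $\psi$ be $\mathscr F_\varsigma$-measurable and not almost surely zero. Suppose that $0\le\psi\le\vartheta$, that $\psi\lesssim\lambda^{2/5}$, and that $\psi=0$ when $|B_\varsigma|$ exceeds a fixed number $K_0$. Put
$$\Theta=e^{|\sigma B_\varsigma|}\sup_{\vartheta\le\tau\le\tau_0}\bar\Delta(\tau,B_\varsigma),\qquad\mathcal G=E[\psi(\Delta_\varsigma-\Delta_0S_\varsigma)].$$
Then, for $0<\varepsilon\le\frac12$,
$$CL(\lambda)\ge\varepsilon\mathcal G-C\varepsilon^2\big(\|\psi\|_3\|\Theta\|_{3/2}+\lambda^{-1}\|\psi\|_3^3\big)-C\lambda .\tag{14}$$

*Proof: Step 1: the filter.* Let $dQ^S=S_T\,dQ$, with expectation $E^S$ and norms $\|\cdot\|_{j,S}$. Put $M_t=E^S[\psi\mid\mathscr F_t]$, with running maximum $M^*_t$. For $t\le\varsigma$, define $q_t=\min\{M_t^*,T-t\}$. Then
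$$q>0,\qquad0\le M\le q,\qquad-dt\le dq\le dM^* .$$
Let $A_0=M_0$, $dA=g\,dt$ and $p=M-A$, where $\varsigma'=\varsigma+q_\varsigma/2$ and
$$g_t=\frac{2p_t}{q_t}\ \text{ on }[0,\varsigma],\qquad g_t=\frac{2p_\varsigma}{q_\varsigma}\ \text{ on }(\varsigma,\varsigma'],\qquad g_t=0\ \text{ afterwards}.$$
On $[0,\varsigma]$ we have $0\le A\le2q$, because $A>2q$ would imply $dA\le-2\,dt\le2\,dq$. Consequently $|g|\le4$ and $|p|\le M_T^*|g|/2$ on $[0,T]$. Also $A_T=\psi$, so that
$$p_0=0,\qquad p_t=E^S\Big[\int_t^Tg_u\,du\,\Big|\,\mathscr F_t\Big].$$
In the Itô differential of $(p^2-M^2)/q$ on $[0,\varsigma]$, the terms in $d\langle M\rangle$ cancel. The bounds on $dq$ leave
$$d\,\frac{p^2-M^2}q\le-\frac{2A}q\,dM-\frac{3p^2}{q^2}\,dt+dM^* .$$
Integrating, and adding the contribution of $(\varsigma,\varsigma']$, we obtain
$$\int_0^Tg^2dt\lesssim M^*_T+\Big|\int_0^\varsigma\frac Aq\,dM\Big| .$$
Put $G=\int_0^Tg\,dB$. Under $Q^S$, the process $B_t-\sigma t$ is a Brownian motion, and $\int_0^Tg\,dt=\psi-M_0$. Since $\psi\le T$, the BDG and Doob inequalities give
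$$\Big\|\int_0^Tg^2dt\Big\|_{j,S}+\|G\|_{2j,S}^2\lesssim\|\psi\|_{j,S}\qquad(1<j<\infty).\tag{15}$$

Let $Q'$ be any fixed measure under which $B$ has constant drift. Its density at time $\varsigma$ is bounded on $\{\psi>0\}$, so $E'\psi^3\lesssim E\psi^3$. The conditional Cauchy–Schwarz inequality gives $M_t\lesssim E'[\psi^2\mid\mathscr F_t]^{1/2}$. Doob's inequality in $L^{3/2}(Q')$ then gives $E'(M^*_T)^3\lesssim E\psi^3$. We apply this with $dQ'/dQ^S$ proportional to $e^{-3(\theta+\sigma)B_T/2}$. By Hölder's inequality and (15),
$$E\int_0^T\frac{p^2}\Lambda\,dt\lesssim E^S\Big[e^{-(\theta+\sigma)B_T}(M_T^*)^2\int_0^Tg^2dt\Big]\lesssim\|\psi\|_3^3 .\tag{16}$$

*Step 2: pairing with terminal wealth.* Fix an admissible $\alpha$. Integration by parts, $d(H/S)=(\alpha/S)\,dt$ and $p_0=0$ give
$$E[GX_T]=E^S\int_0^Tg\,\frac HS\,dt=E\int_0^T\alpha p\,dt .$$
The martingale $\Delta_t$ is uniformly integrable up to $\varsigma$. (For the critical time it is bounded there by $CT^2/\lambda$.) Since $\varsigma'<T$ is $\mathscr F_\varsigma$-measurable, it is also uniformly integrable up to $\varsigma'$. Hence
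$$E[GX^*]=E\int_0^Tg\Delta_t\,dt=E[(\psi-M_0)\Delta_{\varsigma'}]=\mathcal G .$$

Put $\gamma=\varepsilon G\mathbf 1_{\{|G|\le1\}}$. By (15) and Hölder's inequality, $\|G\|_j\lesssim\lambda^{1/5}$ for every finite $j$. Therefore $\|G\mathbf 1_{\{|G|>1\}}\|_3\le\|G\|_{15}^5\lesssim\lambda$. We use this bound and (4) for the truncation error, and Young's inequality and (16) for $\varepsilon E\int\alpha p\,dt$. The result is
$$E[\gamma(X^*-X_T)]+\lambda E\int_0^T\Lambda\alpha^2dt\ge\varepsilon\mathcal G-C\varepsilon^2\lambda^{-1}\|\psi\|_3^3-C\lambda .\tag{17}$$

*Step 3: the second-order term.* The variable $z=2|\gamma|/\theta\le1/\theta$ is $\mathscr F_{\varsigma'}$-measurable, and $\vartheta/2\le T-\varsigma'\le\vartheta$. Since $\mathbf 1_{[-z,z]}\lesssim z\varphi_{z^2}$, estimates (9) and (10) give
$$E[m(B_T;z)\mid\mathscr F_{\varsigma'}]\lesssim z\,\Delta(T-\varsigma'+z^2,B_{\varsigma'})\lesssim z\,W\,\Theta e^{-|\sigma B_\varsigma|},$$
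where $W=(1+(B_{\varsigma'}-B_\varsigma)^2/\vartheta)\,e^{N|B_{\varsigma'}-B_\varsigma|}$. Given $\mathscr F_\varsigma$, the increment $B_{\varsigma'}-B_\varsigma$ is centered Gaussian with variance at most $\vartheta$. Hölder's inequality and (15) now yield
$$E[|\gamma|\,m(B_T;z)]\lesssim\varepsilon^2\,\|G\|_{6,S}^2\,\big\|W\Theta e^{-|\sigma B_\varsigma|}S_{\varsigma'}^{-1/3}\big\|_{3/2}\lesssim\varepsilon^2\|\psi\|_3\|\Theta\|_{3/2}.$$
Together with (3), (5) and (17), this proves (14). ∎

*Proof of Theorem 3.1(a):* Let $\varsigma$ be the critical time of $B$. Choose $K_0$ so that $m_0$ is carried by $[1-K_0,K_0-1]$, and put $\psi=\vartheta\mathbf 1_{\{|B_\varsigma|\le K_0\}}$. By (11), $\psi\lesssim\lambda^{2/5}$.

For $\tau\ge\vartheta$ we have $\chi(\tau,B_\varsigma)\le1$, so $\bar\Delta=b$ there. Thus $\Theta\le\xi$ by (13). By Lemma 4.2 and (7), the bracket in (14) is $\lesssim J$.

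To estimate $\mathcal G$, use optional stopping:
$$E[\vartheta\Delta_\varsigma]=\int_0^TE[\Delta_{T-\tau}\mathbf 1_{\{\varsigma\le T-\tau\}}]\,d\tau\ge\int_0^TE[\Delta_{T-\tau}\mathbf 1_{\{\chi(\tau,B_{T-\tau})\ge1\}}]\,d\tau .$$
Suppose that $K$ lies in a cell $I$, that $\tau\le c|I|^2$, and that $|k-K|\le\sqrt\tau$. Then $\bar\Delta(\tau,k)\gtrsim m_0(I)\sqrt\tau/|I|^2$, so $\chi(\tau,k)\gtrsim|I|^3\tau^{-3/2}$. For small $c$ this gives $\chi(\tau,k)\ge1$. Therefore
$$E[\vartheta\Delta_\varsigma]\ge\sum_I\int_Im_0(dK)\int_0^{c|I|^2}d\tau\int_{|k-K|\le\sqrt\tau}\varphi_\tau(k-K)\,\varphi_{T-\tau}(k)\,dk\gtrsim J .$$

For $|k|>K_0$ we have $\bar\Delta\lesssim\cosh Nk$. Since $\vartheta\Delta_\varsigma\lesssim\sqrt\lambda\,\bar\Delta(\vartheta,B_\varsigma)^{3/2}$, the event $|B_\varsigma|>K_0$ contributes $\lesssim\sqrt\lambda$ to $E[\vartheta\Delta_\varsigma]$. Also $\Delta_0E[\psi S_\varsigma]\lesssim\delta$. By (7), $\mathcal G\ge cJ-CJ/n$. So there is a constant $n_0$ such that $\mathcal G\gtrsim J$ whenever $n\ge n_0$. For those $\lambda$, (14) with a small fixed $\varepsilon$ gives $L\gtrsim J$.

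If $n<n_0$, then $J\asymp\sqrt\lambda$. The Merton strategy is not buy-and-hold, so there is $t_0\in(0,T)$ at which $\Delta_{t_0}$ and $\Delta_0S_{t_0}$ are different continuous functions of $B_{t_0}$. They have the same mean, so the first exceeds the second on some bounded open interval. Take $\varsigma=t_0$, and let $\psi$ be $\sqrt\lambda$ times the indicator that $B_{t_0}$ lies in that interval. Then $\mathcal G\gtrsim\sqrt\lambda$ and $\|\Theta\|_{3/2}\lesssim1$. Hence (14), again with a small fixed $\varepsilon$, gives $L\gtrsim\sqrt\lambda$. ∎

*Remark 5.1:* The lower bound also holds when the quadratic cost is paid out of wealth, as in [3] and the simulations of [1]. Terminal wealth is then $X_T-\mathcal C$, with $\mathcal C\asymp\lambda\int_0^T\alpha^2dt$. If $E\mathcal C=\infty$, the expected utility is $-\infty$. Otherwise the loss is $y_0E[D(X_T-\mathcal C,B_T)+\mathcal C]$. The extra term $\gamma\mathcal C$ arising in (3) is at least $-\mathcal C/2$, so the proof applies with $\Lambda$ replaced by $1$.

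## VI. The Upper Bound

The strategy follows the Merton wealth process on an internal clock. This keeps wealth in the domain of $\Phi$, and it turns the tracking errors into functionals of a Brownian motion.

### The target

Define the following functions of $(\tau,k)$, for $\tau\le T$:
$$\kappa=\frac1{1+\chi},\qquad\Gamma=\kappa\Delta,\qquad\ell=\sqrt{\lambda\Gamma},\qquad v=\ell a^2+1-\kappa .$$
Here $\Gamma$ is the target holding and $\ell$ is the relaxation time. By (9),
$$\Gamma\lesssim b,\qquad\ell\lesssim\tau,\qquad\ell a^2\lesssim\sqrt{\kappa\chi}\le1 .$$
Let $\mathcal A=-\partial_\tau+\frac12\partial_k^2$. We have $\mathcal A\log\Delta=-a^2/2$. By (10), both $(\partial_k\log\kappa)^2$ and $|\mathcal A\log\kappa|$ are $\lesssim(1-\kappa)/\tau$. Hence
$$\ell\big\{(\partial_k\log\Gamma)^2+|\mathcal A\log\Gamma|\big\}\lesssim v\lesssim1 .\tag{18}$$

*Lemma 6.1:* For a $Q$-Brownian motion $\beta$ started at zero, $\big\|\int_0^Tv(T-s,\beta_s)\,ds\big\|_3\lesssim\delta$.

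*Proof:* By (13), $1-\kappa\le\min\{1,\lambda\xi/\tau^2\}$. The integral of this over $\tau$ is at most $2\sqrt{\lambda\xi}$. After the critical time, the term $\ell a^2$ contributes $\lesssim\vartheta\le\sqrt{\lambda\xi}$.

Before the critical time it contributes at most $A=\int_0^\varsigma\sqrt{\lambda\Delta}\,a^2ds$, which is bounded by (9). Itô's formula for $\sqrt\Delta$ gives
$$A\le8\sqrt{\lambda\Delta_0}+4\int_0^\varsigma\sqrt{\lambda\Delta}\,a\,d\beta .$$
On $[0,\varsigma]$ we have $\Delta\lesssim b\le\xi$, so the stochastic integral has quadratic variation $\lesssim\sqrt{\lambda\xi}\,A$. By BDG, $\|A\|_3\lesssim\delta+(\delta\|A\|_3)^{1/2}$. Hence $\|A\|_3\lesssim\delta$. ∎

### The trading rule

The assumption $\pi_0(\mu-r)>0$ means that $H_0>0$. Start from $(s,Z,H)=(0,0,H_0)$, evaluate all the functions above at $(T-s_t,Z_t)$, and put
$$R=H/\Delta,\qquad U=\log(H/\Gamma).$$
The state evolves by
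$$ds=R^2dt,\qquad dZ=R\,dB,\qquad dH=\alpha\,dt+\sigma H\,dB,\qquad\alpha=-\frac{H\sinh3U}\ell .\tag{19}$$
The coefficients are smooth on $\{s<T,\ H>0\}$. There is thus a strong solution up to its exit time from that domain. Let $\zeta$ be the minimum of that time and $T$.

Since $f(\tau,k)$ solves the heat equation, the wealth of this strategy is $X_t=f(T-s_t,Z_t)$. By the Dambis–Dubins–Schwarz theorem, $Z_t=\beta_{s_t}$ for a Brownian motion $\beta$. We continue $\beta$ from $s_\zeta$ to $T$ with independent increments. From now on, $\varsigma,\vartheta,\xi$ refer to this $\beta$.

*Lemma 6.2:* Put $F=\sinh3U\,\sinh5U$. Then
$$\Big\|\sup_{t<\zeta}\ell\cosh5U\Big\|_3+\Big\|\int_0^\zeta F\,dt\Big\|_3+\Big\|\sup_{t<\zeta}\Big|\int_0^t\sinh3U\,du\Big|\Big\|_3\lesssim\delta .$$

*Proof:* From (19),
$$dU=-\frac{\sinh3U}\ell\,dt-\Big(\frac{\sigma^2}2+R^2\mathcal A\log\Gamma\Big)dt+(\sigma-R\,\partial_k\log\Gamma)\,dB .$$
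Let $\Psi(U)$ be either $\cosh5U$ or $U$, and put $\mathcal E=(\ell+R^2v)\cosh5U$. Itô's formula and (18) give
$$d(\ell\,\Psi(U))=-\Psi'(U)\sinh3U\,dt+O(\mathcal E)\,dt+d\mathcal N,\qquad d\langle\mathcal N\rangle\lesssim(\ell\cosh5U)\,\mathcal E\,dt,\tag{20}$$
where $\mathcal N$ is a local martingale.

Since $R=\kappa e^U\le e^U$, we have $\mathcal E\lesssim e^{7|U|}$. On the other hand, $F\asymp e^{8|U|}$ for $|U|\ge1$. So for every $\varepsilon>0$,
$$\mathcal E\le\varepsilon F+C_\varepsilon(\ell+R^2v).$$
Because $R^2dt=ds$ and $\ell\lesssim\sqrt{\lambda\xi}$, Lemmas 4.2 and 6.1 give $\|\int_0^\zeta(\ell+R^2v)\,dt\|_3\lesssim\delta$.

Stop the system when it leaves a compact subset of its domain. For the stopped system put $\mathcal K=\sup\ell\cosh5U+\int F\,dt$ and $Y=\int\mathcal E\,dt$. Then $\mathcal K$ is bounded, and $\|Y\|_3\le\varepsilon\|\mathcal K\|_3+C_\varepsilon\delta$. The initial value of $\ell\cosh5U$ is $\lesssim\sqrt\lambda\lesssim\delta$. With $\Psi=\cosh5U$, equation (20) and BDG give
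$$\|\mathcal K\|_3\lesssim\delta+\|Y\|_3+(\|\mathcal K\|_3\|Y\|_3)^{1/2}.$$
For a small fixed $\varepsilon$ this implies $\|\mathcal K\|_3+\|Y\|_3\lesssim\delta$. Equation (20) with $\Psi=U$ then bounds the third term in the lemma. Finally, remove the stopping by monotone convergence. ∎

If $s_\zeta<T$, then $\ell$ stays away from zero, and Lemma 6.2 keeps $U$ bounded. The solution then stays in a compact set, so $\zeta=T$. If $s_\zeta=T$, then $H=\ell^2e^U/\lambda\to0$ as $t\uparrow\zeta$, because $\ell e^U$ is bounded and $\ell\lesssim T-s$. In this case we put $H=\alpha=R=0$ after $\zeta$. In both cases the strategy is defined on $[0,T]$, and
$$X_T=E[f(\beta_T)\mid\mathscr F_T].\tag{21}$$

Consider the martingale $B_t-Z_t$ on $[0,T]$. Continue it for a further time $T-s_T$ by subtracting the remaining increments of $\beta$. It then ends at $B_T-\beta_T$, and its total quadratic variation is
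$$\mathcal Q=\int_0^T(1-R)^2dt+T-s_T\le2T .$$
Let $\Xi$ be the maximum of its absolute value.

*Lemma 6.3:* We have $\|\Xi\|_6^2\lesssim\delta$, and $\|e^{c\Xi}\xi\|_{3/2}\lesssim n$ for each fixed $c$.

*Proof:* Let $t_1=\inf\{t:s_t=\varsigma\}\wedge T$. On $[0,t_1]$ we have $\kappa\ge\frac12$. Since $R=\kappa e^U$, it follows that on this interval
$$(1-R)^2+\big|R^2-1-\tfrac23\sinh3U\big|\lesssim F+(1-\kappa)R^2 .$$
Lemmas 6.1 and 6.2 therefore show that $\int_0^{t_1}(1-R)^2dt$ and $s_{t_1}-t_1=\int_0^{t_1}(R^2-1)\,dt$ both have $L^3$ norm $\lesssim\delta$.

After $t_1$ we use $(1-R)^2\le1+R^2$. This gives
$$\mathcal Q\le\int_0^{t_1}(1-R)^2dt+(T-t_1)+(T-s_{t_1}).$$
Either $t_1=T$ or $T-s_{t_1}=\vartheta$. So the last two terms add up to at most $2\vartheta+|s_{t_1}-t_1|$. Hence $\|\mathcal Q\|_3\lesssim\delta$, and BDG gives the first claim.

The first claim implies $Q(\Xi>1)\lesssim\delta^3$. All exponential moments of $\Xi$ are bounded, because $\mathcal Q\le2T$. By Hölder's inequality, Lemma 4.2 and (7),
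$$\|e^{c\Xi}\xi\mathbf 1_{\{\Xi>1\}}\|_{3/2}\le\|e^{c\Xi}\xi\|_3\,Q(\Xi>1)^{1/3}\lesssim\lambda^{-1/5}\delta\lesssim1 .$$
On $\{\Xi\le1\}$ we use $\|\xi\|_{3/2}\lesssim n$. ∎

*Proof of Theorem 3.1(b):* Before $\zeta$ we have $\lambda\alpha^2=\Gamma e^{2U}\sinh^23U\lesssim\Gamma F$. Also $\Lambda_t\Gamma\lesssim e^{\theta\Xi}\xi$ by (13). Hence
$$\lambda E\int_0^T\Lambda\alpha^2dt\lesssim\|e^{\theta\Xi}\xi\|_{3/2}\,\Big\|\int_0^\zeta F\,dt\Big\|_3\lesssim n\delta .$$
In particular, the strategy is admissible. Next, (21) and the convexity of $D$, followed by (2) and (12), give
$$ED(X_T,B_T)\le ED(f(\beta_T),B_T)\lesssim E\big[e^{(\theta+N)\Xi}\,\xi\,(\Xi^2+\sqrt{\lambda\xi})\big]\lesssim n\delta .$$
The last step uses Hölder's inequality with exponents $3/2$ and $3$. By (5) and (7), $L\lesssim J$. ∎

## VII. Examples

In each example we assume (A2) and $\pi_0(\mu-r)>0$.

### Example 1: the classical utilities

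For quadratic, exponential, logarithmic and power utility, $\nu$ has an exponential density. So $L\asymp\sqrt\lambda$ unless the Merton strategy is buy-and-hold. This includes leveraged and short Merton positions, for which (19) keeps a power utility investor solvent.

For quadratic utility, buy-and-hold occurs only when $\mu-r=-\sigma^2$. In every other case the loss has order $\sqrt\lambda$ even when $\pi_0$ is the Merton holding. The remainder in formula (32) of [1] therefore cannot be $o(\sqrt\lambda)$. What is missing there is the running cost of following a diffusing target, which is the term identified in [3].

### Example 2: one flat point

Replace the utility $x-\frac\eta2x^2$ of [1] by $\Phi(x)=x-\frac\eta p|x|^p$, with $p>2$. This function is strictly concave, and it is a polynomial when $p$ is an even integer. We claim that
$$L(\lambda)\asymp\begin{cases}\sqrt\lambda,&2<p<4,\\[2pt]\sqrt\lambda\,\log(1/\lambda),&p=4,\\[2pt]\lambda^{(2p-1)/(5p-6)},&p>4.\end{cases}$$

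Put $d=1/(p-1)$ and $h=\lambda^{1/(5-d)}$. The density of $\nu$ is proportional to $e^u|1-e^u|^{d-1}$. Thus (A1) holds, and the Merton strategy is not buy-and-hold.

For a dyadic interval $I\subset O$ containing $u$, we have $\nu(I)/|I|\asymp(|I|+|u|)^{d-1}$. If $I$ is a cell, (6) gives $|I|^4\asymp\lambda(|I|+|u|)^{d-1}$. This implies $|I|\lesssim h$ and $|I|+|u|\asymp h+|u|$. By (7),
$$J(\lambda)\asymp\sqrt\lambda\int_0^1(h+u)^{3(d-1)/2}\,du .$$
The integral is bounded for $d>1/3$ and logarithmic for $d=1/3$. For $d<1/3$ it has order $h^{(3d-1)/2}$, so that $J\asymp h^{2+d}$. This proves the claim.

As $p$ ranges over $(4,\infty)$, the exponent takes every value in $(2/5,1/2)$. For $p=6$ it is $11/24$. Since $\Phi''$ vanishes only at zero, a single risk-neutral wealth level is enough to change the order of the loss.

### Example 3: expected shortfall below a target

Let $\Phi(x)=\min\{x,1\}$ for $x\ge0$, and $\Phi(x)=-\infty$ for $x<0$. Then $\nu$ is a unit atom, and the Merton payoff is a digital option. There is a single cell, of length $\asymp\lambda^{1/5}$. Hence $L\asymp\lambda^{2/5}$, the worst order that Corollary 3.1 allows.

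## VIII. Conclusion

Under the hypotheses of Theorem 3.1, the market impact loss in the model of [1] has the order of the cell sum $J(\lambda)$. The square-root law holds exactly under the integrability condition (8). Without that condition, the best exponent valid for all utilities in the class is $2/5$. Kinks and wealth floors do not increase the order of the loss, while sufficiently flat points do.

The results identify orders rather than limiting constants, and they concern one asset with constant coefficients. When costs are paid out of wealth, only the lower bound is proved here.
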